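\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btX}{\widetilde{\mathbf{X}}}
\newcommand{\btx}{\widetilde{\mathbf{x}}}

\begin{document}

\title{A Short Proof of the Lower Bound on Spurious Stego Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who wants to read a hidden message usually has to find
the stego key first. For finite alphabets, i.i.d.\ covers and
uniform messages, Zhang and Li bounded from below the expected
number of wrong keys that survive a known-cover attack on a code
with zero probability of error. Their bound depends on the key
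entropy and on the gap between hiding capacity and message rate. In
this paper it is derived from one counting step and the concavity of
the logarithm. The proof does not use key equivocation, the chain
rule or Fano's inequality. It allows any key distribution under
which the expected distortion constraint is met, and it does not
assume that the embedding is memoryless. The same count handles a
positive probability of error, if the gap is increased by twice the
product of that probability and the message rate.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{stegosystem} places a message inside an ordinary
cover object under the control of a secret key. An opponent may try
to notice the message, to erase it, or to read it. Information
theory has been applied to the first threat by Cachin \cite{cac},
and to the second by Moulin and O'Sullivan \cite{mou:sul}, among
others. The third leads to the problem of key recovery. Fridrich et
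al.\ \cite{fri} give a practical search for the stego key, and Cayre
et al.\ \cite{cay} measure how fast a watermarking key leaks from
repeated observations.

Zhang and Li \cite{zha:li} ask how many keys remain possible after
$n$ cover objects of length $N$ have been seen together with their
stego objects. Their main theorem concerns codes with zero
probability of error, i.i.d.\ covers and uniform messages. It says
that the expected number of spurious keys is at least
$2^{H(K)-nN(C(D)-R_m+\varepsilon)}-1$, where $H(K)$ is the key
entropy, $C(D)$ the hiding capacity and $R_m$ the message rate. A
lower bound on the unicity distance follows at once.

The corresponding question for ciphers goes back to Shannon
\cite{sha}. Hellman \cite{hel} obtains the bound by counting, for
equally likely keys and equally likely meaningful messages.
Beauchemin and Brassard \cite{bea:bra} remove these restrictions by
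passing through the key equivocation, and Nair and Yuen
\cite{nai:yue} extend the result to randomized ciphers. The proof in
\cite{zha:li} also goes through the equivocation, and we know of no
other proof for steganographic codes. It has four parts. The
equivocation is compared with the number of possible keys. A joint
entropy of four variables is expanded in two ways. A union bound and
Fano's inequality dispose of the message. Finally, the entropy of
the stego objects given the covers is reduced to a single letter, by
treating the embedding as a memoryless channel. The third part can
be dropped when extraction never fails. The fourth, for a general
code, requires an additional argument by subadditivity and concavity
of entropy.

In this paper these parts are replaced by one sum. We weight each
stego sequence by its probability under a memoryless test channel,
and divide that weight equally among the keys that could have
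produced the sequence. The shares add up to at most one, and
Jensen's inequality turns this fact into the theorem. Since the
weight is a product, its logarithm is already a sum over letters, so
no separate reduction to a single letter is needed. Entropy enters
only through its definition.

The bound is that of Zhang and Li, and the ingredients are
classical. Counting the key and message pairs behind a cryptogram is
Hellman's idea \cite{hel}. Obtaining an entropy bound from a sum
that is at most one is the usual argument from Kraft's inequality,
and the uniformly random position is the usual time-sharing variable
\cite{cov:tho}. Auxiliary channels are a standard device in converse
proofs, see for example \cite{ppv}. Our contribution is the short
proof obtained by combining them, together with an explicit term for
extraction errors.

Sect.~II fixes the model, proves the bound, and applies it to the
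unicity distance and to LSB steganography. Sect.~III concludes.

\section{Counting Analysis for the Unicity Distance of Stego Key}

\subsection{Notations and Definitions}

We work in the model of \cite{zha:li}. The alphabet $\mathcal{X}$,
the message set $\mathcal{M}$ and the key set $\mathcal{K}$ are
finite. Logarithms are to base $2$, and $\E$ is expectation. A cover
object $\tX^N$ consists of $N$ i.i.d.\ letters with law $P$ on
$\mathcal{X}$. The message $M$ is uniform on $\mathcal{M}$, the key
$K$ has an arbitrary law $P_K$, and the three are independent. We
take $P_K(k)>0$ for all $k$, since further keys of probability zero
could only add to the spurious ones. A function
$d:\mathcal{X}\times\mathcal{X}\to[0,\infty)$ measures distortion.

\medskip
\begin{definition}[\cite{mou:sul,zha:li}]
A length-$N$ steganographic code $(\mathcal{M},f_N,\phi_N)$ consists
of an embedding map
$f_N:\mathcal{X}^N\times\mathcal{M}\times\mathcal{K}\to\mathcal{X}^N$
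and an extracting map
$\phi_N:\mathcal{X}^N\times\mathcal{K}\to\mathcal{M}$. It is subject
to distortion $D$ if the stego object $X^N=f_N(\tX^N,M,K)$
satisfies\footnote{In \cite{zha:li} this average is written with
weight $1/|\mathcal{K}|$ on each key, which is (\ref{eq:dist}) for a
uniform key. For any key law, the proof there takes the actual
channel from cover to stego letters to lie in the set $Q$ defined
below, and this implies (\ref{eq:dist}).}
\begin{equation}\label{eq:dist}
\frac{1}{N}\sum_{j=1}^{N}\E d(\tX_j,X_j)\le D .
\end{equation}
\end{definition}
\medskip

The message rate, key rate and probability of error are
\begin{gather*}
R_m=\frac{H(M)}{N}=\frac{\log|\mathcal{M}|}{N},\qquad
R_k=\frac{H(K)}{N},\\
P_{eN}=\Pr\big(\phi_N(X^N,K)\ne M\big).
\end{gather*}
Let $Q$ be the set of channels $q(x|\tx)$ with
$\sum_{\tx,x}P(\tx)q(x|\tx)d(\tx,x)\le D$. The hiding capacity is
\begin{equation}\label{eq:cap}
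C(D)=\max_{q\in Q}H(X|\tX)
    =\max_{q\in Q}\E\big[-\log q(X|\tX)\big],
\end{equation}
where $(\tX,X)$ has law $P(\tx)q(x|\tx)$. We use only this formula,
and no coding theorem. For sequences of equal length we write
$q(\bx|\btx)=\prod_j q(x_j|\tx_j)$, so that
$\sum_{\bx}q(\bx|\btx)=1$.

In a known-cover attack, one key $K$ is used with $n$ independent
cover objects and $n$ independent messages $\mathbf{M}$. Write
$\btX$ for the $nN$ cover letters and
$\bX=f_N^n(\btX,\mathbf{M},K)$ for the $nN$ stego letters, where
$f_N^n$ applies $f_N$ to each object. A key $k$ is \emph{possible}
for $(\btx,\bx)$ if $f_N^n(\btx,\mathbf{m},k)=\bx$ for some
$\mathbf{m}\in\mathcal{M}^n$. Let $L(\btx,\bx)$ count the possible
keys, and put $L=L(\btX,\bX)$. The true key is always possible, so
$L\ge1$, and the expected number of spurious keys is
\[
\overline{S}_n=\E L-1 .
\]

\subsection{Spurious Keys and Unicity Distance}

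The hypothesis of \cite[Theorem 1]{zha:li} is that
$P_{eN}\le\varepsilon$ for every $\varepsilon>0$. For a given code
this means $P_{eN}=0$, and we begin with that case. The asymptotic
reading $P_{eN}\to0$ is covered by Theorem~\ref{thm:err}.

\medskip
\begin{theorem}[Zhang and Li]\label{thm:main}
In the model above, let $(\mathcal{M},f_N,\phi_N)$ be a code subject
to distortion $D$ with $P_{eN}=0$. Then for every $n\ge1$ and every
$\varepsilon\ge0$,
\begin{equation}\label{eq:main}
\overline{S}_n\ge
\frac{2^{H(K)}}{2^{nN(C(D)-R_m+\varepsilon)}}-1 .
\end{equation}
\end{theorem}
\medskip

\begin{IEEEproof}
Let $J$ be uniform on $\{1,\dots,nN\}$ and independent of everything
else. Define the test channel $q(x|\tx)=\Pr(X_J=x\mid\tX_J=\tx)$,
taking any distribution if $P(\tx)=0$. The letter $\tX_J$ has law
$P$, so (\ref{eq:dist}) says that $q\in Q$. Put
\[
W=\frac{|\mathcal{M}|^n}{P_K(K)}\;q(\bX|\btX),
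\]
which is positive with probability one. By linearity of expectation
and (\ref{eq:cap}),
\begin{align}
\E\log W&=H(K)+nNR_m+nN\,\E\log q(X_J|\tX_J)\nonumber\\
&\ge H(K)-nN\big(C(D)-R_m\big).\label{eq:log}
\end{align}

Fix a cover sequence $\btx$ of positive probability. As
$(k,\mathbf{m})$ runs over $\mathcal{K}\times\mathcal{M}^n$, the map
$f_N^n(\btx,\mathbf{m},k)$ takes each value $\bx$ exactly
$L(\btx,\bx)$ times. Indeed, it does so once for each possible key,
because $\phi_N$ recovers $\mathbf{m}$ from $\bx$ and $k$. The pair
$(k,\mathbf{m})$ has probability $P_K(k)/|\mathcal{M}|^n$, which
cancels the first factor of $W$. Hence, summing over the values
$\bx$ that are taken,
\begin{equation}\label{eq:count}
\E\Big[\frac{W}{L}\,\Big|\,\btX=\btx\Big]
=\sum_{\bx}L(\btx,\bx)\,\frac{q(\bx|\btx)}{L(\btx,\bx)}\le1 .
\end{equation}
Thus $\E[W/L]\le1$, and the concavity of the logarithm gives
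\begin{equation}\label{eq:jensen}
\E\log W=\E\log L+\E\log\frac{W}{L}\le\log\E L+\log 1 .
\end{equation}
Since $\E L=\overline{S}_n+1$, inequalities (\ref{eq:log}) and
(\ref{eq:jensen}) give (\ref{eq:main}) for $\varepsilon=0$, and
therefore for all $\varepsilon\ge0$.
\end{IEEEproof}
\medskip

When extraction can fail, one key may send several messages to the
same stego object. It is enough to divide by their number.

\medskip
\begin{theorem}\label{thm:err}
In the same model, every code subject to distortion $D$ satisfies
(\ref{eq:main}) for all $n\ge1$ and all
$\varepsilon\ge2P_{eN}R_m$. In particular, for a sequence of such
codes over a fixed alphabet with $P_{eN}\to0$, and for any
$\varepsilon>0$, (\ref{eq:main}) holds for all sufficiently large
$N$ and all $n\ge1$.
\end{theorem}
\medskip

\begin{IEEEproof}
Let $\mu_i$ be the number of messages that turn the $i$th cover
object into the $i$th stego object under the key $K$, and let
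$\mu=\mu_1\cdots\mu_n$. In the count leading to (\ref{eq:count}),
each possible key now occurs as many times as its value of $\mu$.
So $\E[W/(\mu L)]\le1$, and (\ref{eq:jensen}) becomes
\[
\E\log W\le\log\E L+\sum_{i=1}^{n}\E\log\mu_i .
\]
Given the key and the $i$th cover and stego objects, the $i$th
message is uniform on $\mu_i$ values, while the output of $\phi_N$
is fixed. Hence $P_{eN}\ge\frac12\Pr(\mu_i\ge2)$, and
\[
\E\log\mu_i\le\Pr(\mu_i\ge2)\log|\mathcal{M}|\le2P_{eN}NR_m .
\]
Together with (\ref{eq:log}), which did not use $P_{eN}=0$, this
proves the first claim. For each key, $\phi_N$ takes at most
$|\mathcal{X}|^N$ values, so
$1-P_{eN}\le|\mathcal{X}|^N/|\mathcal{M}|$. Thus
$R_m\le\log|\mathcal{X}|+1$ once $P_{eN}\le\frac12$, and
$P_{eN}\to0$ implies $2P_{eN}R_m\to0$.
\end{IEEEproof}
\medskip

The constant $2$ cannot be lowered, and one cannot in general take
$\varepsilon=P_{eN}$. To see this, let $0<p<\frac12$,
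$\mathcal{X}=\{0,1,*\}$ and $P(*)=2p$. Let $d$ be $1$ when exactly
one of its arguments is $*$, and $0$ otherwise. Then $C(0)=1-2p$.
Take $N=1$, a single key, and the code that leaves $*$ alone and
overwrites any other letter with the message bit. The extractor
returns that bit, or $0$ on seeing $*$. Here $D=0$, $R_m=1$,
$P_{eN}=p$ and $\overline{S}_n=0$, so (\ref{eq:main}) holds exactly
when $\varepsilon\ge2p$.

\medskip
\begin{definition}[\cite{zha:li}]
The known-cover unicity distance $n_0$ is the least $n\ge1$ with
$\overline{S}_n=0$, or $\infty$ if there is none. The stego-only
unicity distance $n_1$ is defined in the same way, except that a key
counts as possible if it yields the observed stego objects from some
messages and some covers of positive probability.
\end{definition}

\medskip
\begin{corollary}\label{cor}
For a code subject to distortion $D$ and any
$\varepsilon>2P_{eN}R_m$ (thus any $\varepsilon>0$ if $P_{eN}=0$),
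\[
n_1\ge n_0\ge\frac{R_k}{C(D)-R_m+\varepsilon}.
\]
\end{corollary}
\medskip

\begin{IEEEproof}
A key that is possible when the covers are known stays possible when
they are not, so $n_1\ge n_0$. As $\overline{S}_n<|\mathcal{K}|$ for
all $n$, Theorem~\ref{thm:err} forces $C(D)-R_m+2P_{eN}R_m\ge0$, so
the denominator is positive. If $\overline{S}_n=0$, then
(\ref{eq:main}) gives $nN(C(D)-R_m+\varepsilon)\ge H(K)$.
\end{IEEEproof}

\subsection{The Case of LSB Steganography}

Random LSB replacement, the main example of \cite{zha:li}, shows how
the test channel differs from the embedding itself. Model the least
significant bits of an image as $N$ independent uniform bits, with
Hamming distortion. The key selects an ordered list of $rN$ distinct
positions, where $0<r<1$, and the message bits are written there.
Then $P_{eN}=0$, $R_m=r$ and $D=r/2$.

This embedding never changes more than $rN$ bits of an object. A
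memoryless channel with positive distortion changes all $N$ bits
with positive probability, so the embedding is not such a channel.
Our proof is unaffected, because it uses $q$ only as a weight. Here
$q$ flips each bit with probability $r/2$.

Let $h$ be the binary entropy function. For uniform binary covers
and Hamming distortion, $C(D)=h(D)$ when $0\le D\le\frac12$
\cite{mou:wan}, and $h(r/2)>r$ by strict concavity.
Corollary~\ref{cor} with $\varepsilon\to0$ therefore gives the
estimate of \cite{zha:li},
\[
n_1\ge n_0\ge\frac{H(K)}{N\big(h(r/2)-r\big)} .
\]

\section{Conclusion}

The bound of Zhang and Li rests on one property of error-free
extraction: for given covers, a stego sequence arises from exactly
as many key and message pairs as it has possible keys. Weighting
this count by a memoryless test channel brings in the hiding
capacity directly. Extraction errors only introduce a multiplicity,
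which adds at most $2P_{eN}R_m$ to the hiding redundancy $C(D)-R_m$
in the bound. As in \cite{zha:li}, the stego-only estimate is
inherited from the known-cover one and makes no use of the
attacker's uncertainty about the cover.

\end{document}
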